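# The Asymptotically Optimal Trade-off among Index Size, Verification Count and Error Rate for $c$-Approximate Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

**SUMMARY** AdaLSH of Lu and Kudo returns a $c$-approximate maximum inner product object with probability $1-\delta$, but its guarantee does not bound the number $T$ of objects that are *verified*, that is, whose exact inner product with the query is computed. We give a method with the same guarantee, including $c=1$, together with a bound on $T$, and we prove a matching lower bound. Fix $0<s,c<1$. Consider $N$ objects in the unit ball of unrestricted dimension, unit queries whose maximum inner product is at least $s$, and algorithms with shared randomness that see only their index and the results of adaptively chosen verifications. Suppose that $N^{\Omega(1)}\le T=o(N)$, that $N^{-O(1)}\le\delta=o(1)$, and that the distribution of the norms converges to a law with some mass above $s$ and no atom at $s$. Then the least possible index size is
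$$(1+o(1))\sum_{o:\ \|o\|>s}\frac{\Big(\sqrt{\log_2(N/T)}+\sqrt{(1-\gamma_o^2)\log_2(1/\delta)}\Big)^2}{\gamma_o^2}\ \text{ bits},\qquad \gamma_o=\frac{(1-c)s}{\|o\|-cs}.$$
We also determine the optimum for finding, without error, an object of inner product at least $cs$ with $T$ expected verifications. In this range the method runs in polynomial time; we do not claim sublinear time.

**key words:** maximum inner product search, probability guarantee, index size, error exponent, lower bounds

## 1. Introduction and Related Work

In maximum inner product search (MIPS), we preprocess a set $D$ of $N$ vectors so as to find the object $o\in D$ maximizing $\langle o,q\rangle$ for a query $q$. In the $c$-approximate problem ($c$-AMIP), any object attaining $c$ times the maximum is accepted. Many methods use an index to select candidates and then verify them. Three quantities compete in such a method: the size of the index, the number $T$ of verifications, and the error rate $\delta$.

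Earlier work on these quantities falls into four classes. In describing it we assume unit norms and maximum inner product $s$, and put $\gamma=(1-c)s/(1-cs)$.

(1) *Hashing methods for MIPS.* These reduce MIPS to neighbor search [2], [3], often after dividing the objects by norm [4]–[6]. The main theorem on AdaLSH [1, Theorem 1] gives success probability $1-\delta$ for user-specified $\delta$ and $0<c\le1$, but gives no bound on $T$. Per-query recall guarantees have also been studied recently for vector databases [7].

(2) *Data-dependent trees* [8], [9]. With $N^{1+o(1)}$ words and known $s$ and $c$, these examine $N^{1-\gamma^2+o(1)}$ objects. The space bound is too coarse to show the effect of the number of bits per object or of $\delta$. Function inversion gives other space savings by reading and rehashing whole data vectors during a query [10], [11].

(3) *Sketches.* For fixed $s$ and $c$, random binary sketches [12], [13] show that $O(\log(N/T)+\log(1/\delta))$ bits per object suffice. Indyk and Wagner [14] give nearly matching orders of magnitude for nearest neighbor search without verification. These results leave a constant factor in the size open, and such a factor corresponds to a polynomial factor in $T$.

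(4) *Identification systems* [15]–[17]. These results give exact storage rates, also for list outputs, when the data are independent random vectors and the error tends to zero. For Gaussian data at low rates they yield the coefficient $1/\gamma^2$, so that coefficient is not new for random data. Compression without false negatives, at a cost proportional to the dimension, is treated in [18].

We propose a method named ReCap (recentered cap codes). It has the following features.

1. It keeps the guarantee of AdaLSH on every dataset and query. Both $c\in(0,1]$ and $\delta$ are chosen at query time, with $\log(1/\delta)$ at most proportional to a size parameter of the index. In addition, the number of verifications is bounded, ring by ring, in terms of the gaps of the query (Theorem 1).
2. Under the assumptions in the Summary, its index size is optimal up to a factor $1+o(1)$ for every limiting distribution of norms (Theorem 2(a)). The lower bound allows arbitrary data-dependent indexes and adaptive verification. It therefore covers AdaLSH, quantization with re-ranking, and graph search guided by inner products with the query.
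3. For the threshold problem, it can be made error-free, again with optimal size (Theorem 2(b)).

To our knowledge, the joint dependence on $T$, $\delta$ and the norms has not been determined before. Table 1 compares the results.

**Table 1** Guarantees relating index size, verifications and error rate

| Methods | Data | Result |
|---|---|---|
| AdaLSH [1] | arbitrary | error rate $\delta$; no bound on $T$ |
| Trees [9] | arbitrary | $T=N^{1-\gamma^2+o(1)}$ with $N^{1+o(1)}$ words |
| Sketches [12]–[14] | arbitrary | order of magnitude of the size |
| Identification [15]–[17] | random | exact rates for vanishing error |
| ReCap | arbitrary | leading term as a function of $T$, $\delta$ and the norms (Theorem 2) |

Several ingredients are borrowed. Norm rings and growing search windows come from [1], [4], Gaussian caps from [9], [19], and the recentering of dense clusters from [8]. We organize recentering as an energy decrement over a family of tests, as in weak regularity [20] and multicalibration [21]. The lower bound uses Borell's inequality [22], [23] and a lemma in the spirit of sampling by random subspaces [24]. The passage from error exponents to expected cost parallels the theory of guessing [25].

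## 2. Preliminaries

### 2.1 Notations and Problem Setting

After scaling, $0<\|o\|\le1$ for all $o\in D\subset\mathbb R^d$, and $\|q\|=1$. Write $\tilde o=o/\|o\|$, $I(o)=\langle o,q\rangle$ and $\Delta(o)=\|\tilde o-q\|$, so that
$$I(o)=\|o\|\big(1-\Delta(o)^2/2\big).\tag{1}$$
Let $o^*$ be a maximizer of $I$, and let $I^*=I(o^*)$. Put $\psi(v)=\max\{v/c,\,cv\}$. An object is a *$c$-MIP object* if $\psi(I(o))\ge I^*$. This means $I(o)\ge cI^*$ when $I^*\ge0$, and $I(o)\ge I^*/c$ otherwise, as in [1].

A *scheme* consists of an encoder, which maps $D$ to a bit string called the index, and a query algorithm. They share random numbers that are independent of the data and are not counted in the index. The query algorithm knows $q$ and may read the whole index. Its only other access to $D$ is a *verification*, in which it names an object and receives $I(o)$. Objects are named by their positions in the input, so any reordering must be recorded in the index. Probabilities refer to a fixed dataset and query.

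We measure size in nats, one bit being $\ln2$ nats. Put $\lambda=\ln(1/\delta)$, $\bar\gamma=\sqrt{1-\gamma^2}$ and $v_+=\max\{v,0\}$. Define
$$E(\gamma,B,\lambda)=\big(\gamma\sqrt B-\bar\gamma\sqrt\lambda\big)_+^2,\qquad F(\gamma,L,\lambda)=\frac{(\sqrt L+\bar\gamma\sqrt\lambda)^2}{\gamma^2}.\tag{2}$$
Then $E(\gamma,F(\gamma,L,\lambda),\lambda)=L$. Both functions are homogeneous of degree one in their last two arguments, so they have the same form in bits.

### 2.2 Brief Review of AdaLSH

AdaLSH divides $D$ into rings by norm and stores $m>2\lambda$ Gaussian projections of each $\tilde o$. A query widens a window in each ring and verifies the objects that collide with it in at least half of the projections. The proof of its guarantee follows $o^*$ alone and does not control how many other objects pass. To minimize that number, we replace the projections by short codes and measure each object from a center adapted to the dataset.

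## 3. ReCap

Fix $0<\varepsilon\le1$, and let $B$ be an integer that is sufficiently large in terms of $\varepsilon$ only. In this section, implied constants depend only on $\varepsilon$. Table 2 lists the parameters.

**Table 2** Parameters

| Notation | Meaning |
|---|---|
| $\eta=1/\lceil10^4\varepsilon^{-2}\rceil$ | resolution |
| $J=144\eta^{-3}$, $\ b=B/J$ | largest number of stages; nats per stage |
| $t=\sqrt{2b}$, $\ K=\lceil e^{(1+\eta)b}\rceil$ | cap threshold; codebook size |
| $m=\lceil24B/(\varepsilon\eta^2)\rceil$ | projected dimension |
| $\mathcal R=\{\rho+4\eta:\rho=0,\eta,\dots,2\}$ | search radii |

### 3.1 The Indexing Phase

**Rings.** Let $u_i=(1+\eta)^{1-i}$ for $i\le n$, where $n=O(B)$ is the first index with $u_n\le\eta e^{-B}$, and let $u_{n+1}=0$. Put $S_i=\{o:u_{i+1}<\|o\|\le u_i\}$ and $N_i=|S_i|$. Then
$$u_i-u_{i+1}\le\eta\max\{\|o\|,e^{-B}\}\qquad(o\in S_i).\tag{3}$$
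The user assigns a rate $B_i\in[0,B]$ to each ring. Ring $S_i$ is encoded separately, in $J_i=\lceil B_i/b\rceil\le J$ stages.

**Projection.** Let $A$ be a shared $m\times d$ matrix of independent $N(0,1/m)$ entries. Let $x_o$ be the point nearest to $A\tilde o$ in the ball of radius $2$ about the origin. Let $\mathcal Y$ be the intersection of this ball with $(\eta/\sqrt m)\mathbb Z^m$. Rounding coordinates toward zero moves any point of the ball into $\mathcal Y$, by a distance of at most $\eta$. Comparing volumes gives $|\mathcal Y|=e^{O(B)}$.

Each object has a center $z_o$, initially $0$. Each stage first moves the centers and then assigns codes. We describe the codes first.

**Codes.** Put $a=\|x_o-z_o\|$ and $v=(x_o-z_o)/a$, with a fixed unit vector $v$ if $a=0$. We store $\sigma=\eta\lceil a^2/\eta\rceil$. For each object and stage, the shared randomness provides an independent codebook of $K$ standard Gaussian vectors in $\mathbb R^m$. We store the position of the first codeword $g$ with $\langle g,v\rangle\in[t,t+1]$, or the symbol $\bot$ if there is none.

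**Charges.** For $(y,r)\in\mathcal Y\times\mathcal R$, the *charge* of $o$ in a stage measures the evidence against $\|x_o-y\|\le r$. Using the center with which that stage's code was formed, put
$$h=\|y-z_o\|,\qquad\theta=\sigma+h^2-\eta-r^2.$$
If the code is $\bot$ or $\theta\le0$, the charge is $0$. Otherwise, if $\theta>2h\sqrt\sigma$, it is $\infty$. In the remaining case, let $\alpha=\theta/(2h\sqrt\sigma)\in(0,1]$. The charge is then the least $\xi\in\{0,\dots,B\}$ such that
$$\big\langle g,(y-z_o)/h\big\rangle\ge\alpha t-\sqrt{1-\alpha^2}\,\xi,\tag{4}$$
or $\infty$ if there is none.

For $\boldsymbol\xi\in\{0,\dots,B\}^j$, the *class* $C_i(y,r,\boldsymbol\xi)$ of length $j$ consists of the objects of $S_i$ whose first $j$ charges are $\boldsymbol\xi$. The class of length $0$ is $S_i$.

**Recentering.** Call $o$ *aligned* with $y$ if its current center satisfies
$$|\langle x_o-z_o,\,y-z_o\rangle|>\eta.$$
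At the start of stage $j$, we look for a class $C=C_i(y,r,\boldsymbol\xi)$ of length $j-1$ whose set $W$ of objects aligned with $y$ satisfies
$$|W|\ge e^{-b}|C|+B.\tag{5}$$
If there is one, we move every center in $W$ by
$$z_o\leftarrow z_o\pm\frac{\eta}{36}(y-z_o),$$
using the sign of $\langle x_o-z_o,y-z_o\rangle$. We record $(y,r,\boldsymbol\xi)$, the number $|W|$ in unary, the rank of $W$ among the $|W|$-subsets of $C$, and the signs. We repeat this until no class of length $j-1$ satisfies (5). These classes depend only on earlier stages, so they do not change during the loop.

**Lemma 1.** *The construction terminates, and the index has at most $\sum_iN_iB_i+\varepsilon BN$ nats. All charges can be computed from the index and the shared randomness.*

*Proof.* Initially $\|x_o-z_o\|\le2$. While this holds, $\|y-z_o\|\le6$, so a move decreases $\|x_o-z_o\|^2$ by at least
$$2\eta^2/36-36(\eta/36)^2=\eta^2/36.$$
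Hence $\sigma\le4$ and $h\le6$ always hold, and each object moves at most $144\eta^{-2}$ times over all stages together.

By (5), $\ln\binom{|C|}{|W|}\le|W|\ln(e|C|/|W|)\le|W|(b+1)$. The rest of a record takes $O(B+|W|)=O(|W|)$ nats. Including its ring number, an object of $S_i$ therefore accounts for at most
$$J_i\big((1+\eta)b+O(1)\big)+144\eta^{-2}\big(b+O(1)\big)+O(\ln B)\le B_i+3\eta B$$
nats.

Decoding is by induction on $j$. The earlier stages determine the classes of length $j-1$. The records of stage $j$ then determine the sets $W$ and the new centers. ∎

### 3.2 The Query Phase

#### 3.2.1 The Overview

The search proceeds in rounds, each examining one ring with one radius. An object is a candidate if its vector of charges is short in Euclidean norm. All stages thus draw on one error budget, which is what produces the sharp dependence on $\delta$. Recentering ensures that few members of any class are aligned with the query, and each stage removes the distant unaligned members at a known rate.

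#### 3.2.2 Basics

We use three standard Gaussian bounds. For $x\ge0$, a standard normal $Z$ and a standard Gaussian vector $\mathbf Z$ of dimension at most $J$ satisfy
$$P(Z\ge x)\le e^{-x^2/2},\qquad P\big(\|\mathbf Z\|>\sqrt J+x\big)\le e^{-x^2/2}.\tag{6}$$
Also, call a vector $w$ *distorted* if $\big|\|Aw\|-\|w\|\big|>\eta\|w\|$. This has probability at most $2e^{-m\eta^2/8}\le2e^{-3B/\varepsilon}$.

An object is called distorted if $\tilde o$ or $\tilde o-q$ is. The query is mapped to $y\in\mathcal Y$ by moving $Aq$ to the nearest point of the ball and rounding. If neither $q$ nor $o$ is distorted, then
$$\big|\|x_o-y\|-\Delta(o)\big|\le3\eta.\tag{7}$$

The *past* of stage $j$ consists of $A$ and the codebooks of all earlier stages. It determines $y$, the classes of length $j-1$, and the centers used for the codes of stage $j$. Given the past, the codes of different objects are independent. The probability of $\bot$ is at most
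$$\exp\big(-Ke^{-(t+1)^2/2}/\sqrt{2\pi}\big)\le e^{-b}.$$

The choice of a codeword depends only on components along $v$. Consequently, given the past and a code other than $\bot$, if $a,h>0$ then
$$\big\langle g,(y-z_o)/h\big\rangle=t'\cos\phi+Z\sin\phi.\tag{8}$$
Here $t'\in[t,t+1]$, $Z$ is standard normal, and $\phi$ is the angle between $x_o-z_o$ and $y-z_o$.

#### 3.2.3 Fundamental Relationships

Assume $0<\lambda\le B/\varepsilon$, and put
$$R=\sqrt{2\lambda}+2\sqrt J+2.$$
Since $B$ is large, $R\le B$. A charge vector $\boldsymbol\xi$, or its class, is *admissible* if $\|\boldsymbol\xi\|\le R$. In the next two lemmas $A$ is fixed.

**Lemma 2.** *If $o\in S_i$ and $\|x_o-y\|\le r$, then the $J_i$ charges of $o$ form an admissible vector with probability at least $1-\delta/4$.*

*Proof.* Consider a stage with $\theta>0$ and a code other than $\bot$. We have
$$2\langle x_o-z_o,y-z_o\rangle=a^2+h^2-\|x_o-y\|^2\ge\theta.$$
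Thus $a,h>0$, $\theta\le2h\sqrt\sigma$ and $\cos\phi\ge\alpha$. By (8), the left side of (4) is at least $\alpha t-\sqrt{1-\alpha^2}\,|Z|$. So the charge is at most $\lceil|Z|\rceil$ whenever this number is at most $B$.

In every other stage the charge is $0$, and we let $Z$ be a fresh standard normal variable. The variable $Z$ of each stage is standard normal given its past, so together they form a standard Gaussian vector $\mathbf Z$. By (6), $\|\mathbf Z\|+\sqrt J\le R$ except with probability at most $e^{-2}\delta\le\delta/4$. ∎

For $\gamma\in[0,1]$ and $\xi\ge0$, define
$$p_\gamma(\xi)=\exp\big(-\tfrac12(\gamma t-\bar\gamma\xi)_+^2\big),$$
and note that $p_\gamma(\xi)\ge e^{-b}$.

**Lemma 3.** *Suppose that*
$$r^2\le(1-\gamma)\|x_o-y\|^2-\varepsilon/2,\tag{9}$$
*and that $o$ is not aligned with $y$ after the recentering of stage $j$. Given the past, its charge in this stage equals any specified $\xi\in\{0,\dots,B\}$ with probability at most $2p_\gamma(\xi)$.*

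*Proof.* Since $o$ is not aligned, $\|x_o-y\|^2\le\sigma+h^2+2\eta$. Hence
$$\theta\ge\gamma(\sigma+h^2)+\varepsilon/2-3\eta\ge\gamma(\sigma+h^2)+\varepsilon/4.$$
The code $\bot$ contributes at most $e^{-b}\le p_\gamma(\xi)$. For any other code, a finite charge requires $2h\sqrt\sigma\ge\theta\ge\varepsilon/4$.

In that case, $2h\sqrt\sigma\le\min\{\sigma+h^2,24\}$ gives $\alpha\ge\gamma+\varepsilon/96$. Moreover,
$$h^2a^2\ge\varepsilon^2/64-36\eta\ge\varepsilon^2/100,$$
so $|\cos\phi|\le10\eta/\varepsilon\le\varepsilon/1000$. By (8), the left side of (4) is at most $\varepsilon t/96+Z_+$. Thus (4) implies $Z_+\ge\gamma t-\bar\gamma\xi$, which has probability at most $p_\gamma(\xi)$. ∎

#### 3.2.4 Searching Process

There is one round for each pair $(i,\rho)$ with $1\le i\le n$ and $\rho\in\{0,\eta,\dots,2\}$. This makes $O(B)$ rounds. The threshold of a round is
$$\tau_{i,\rho}=\max_{u_{i+1}\le\nu\le u_i}\nu(1-\rho^2/2).$$
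Throughout, $\hat o$ denotes the best object verified so far.

**Algorithm 1: Query phase of ReCap**

*Input:* $q$, $c$, $\delta$ and the index.

1. Compute $y$, and verify an arbitrary object.
2. For each $(i,\rho)$ in descending order of $\tau=\tau_{i,\rho}$, with $r=\rho+4\eta$:
   - (a) If $\psi(I(\hat o))\ge\tau$, return $\hat o$.
   - (b) From each nonempty admissible class $C_i(y,r,\boldsymbol\xi)$ of length less than $J_i$, verify $\lceil B^2e^b\rceil$ independent uniform samples.
   - (c) If $\psi(I(\hat o))\ge\tau$, return $\hat o$.
   - (d) Verify all members of the admissible classes $C_i(y,r,\boldsymbol\xi)$ of length $J_i$.
3. Return $\hat o$.

#### 3.2.5 Performance Analysis

We call $o$ *$\gamma$-separated* if
$$\max\{I^*,\psi(I(o))\}-I(o)\ \ge\ \gamma\big(\|o\|-I(o)\big)+\varepsilon\max\{\|o\|,e^{-B}\}.\tag{10}$$

**Theorem 1.** *Let $0<\varepsilon\le1$, let $B\ge B_0(\varepsilon)$ be an integer, and let $B_1,\dots,B_n\in[0,B]$. For every dataset, in any dimension, the index has at most $\sum_iN_iB_i+\varepsilon BN$ nats.*

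*For every $q$, every $0<c\le1$, every $e^{-B/\varepsilon}\le\delta<1$ and all $\gamma_1,\dots,\gamma_n\in[0,1]$, with probability at least $1-\delta$, Algorithm 1 returns a $c$-MIP object and makes at most*
$$e^{\varepsilon B}\Big(1+k+\sum_{i:\ u_i\ge I^*}N_i\,e^{-E(\gamma_i,B_i,\lambda)}\Big)\tag{11}$$
*verifications. Here $k$ counts the objects that lie in a ring $S_i$ with $u_i\ge I^*$ and are not $\gamma_i$-separated. The algorithm need not know the $\gamma_i$.*

*Proof.* By Markov's inequality and a union bound, except with probability $O(Be^{-2B/\varepsilon})\le\delta/4$, neither $q$ nor $o^*$ is distorted and each $S_i$ has at most $N_ie^{-B}$ distorted objects. Fix such an $A$.

*Correctness.* Let $o^*\in S_{i^*}$, and let $\rho^*$ be $\Delta(o^*)$ rounded down to a multiple of $\eta$. By (1), $\tau_{i^*,\rho^*}\ge I^*$. By (7), $\|x_{o^*}-y\|\le\rho^*+4\eta$. Lemma 2 shows that $o^*$ is a candidate of round $(i^*,\rho^*)$ except with probability $\delta/4$. Assume that it is.

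If the algorithm returns in or before that round, then $\psi(I(\hat o))\ge\tau\ge I^*$. Otherwise it verifies $o^*$, and it returns at step (a) of any later round with $\tau\le I^*$. In both cases the answer is correct, and steps (b) and (d) are executed only in rounds with $\tau\ge I^*$. These rounds have $u_i\ge I^*$.

*Three kinds of objects.* Fix a round with $\tau\ge I^*$, and write $\gamma=\gamma_i$ and $p=p_\gamma$. An object of $S_i$ is *irregular* if it is distorted or not $\gamma$-separated. There are at most $k'=k+N_ie^{-B}$ of these. An object is *stopping* if $\psi(I(o))\ge\tau$. All other objects of $S_i$ are *far*.

We claim that far objects satisfy (9). Let $o$ be far, and put $\nu=\|o\|$ and $\nu'=\max\{\nu,e^{-B}\}$. Since $\tau\ge\max\{I^*,\psi(I(o))\}$, (1) and (10) give
$$\nu-\tau\le(1-\gamma)\nu\Delta(o)^2/2-\varepsilon\nu'.$$
By (3), $\nu(1-\rho^2/2)\ge\tau-\eta\nu'$. Together these give $\rho^2\le(1-\gamma)\Delta(o)^2-\varepsilon$. Now $r^2\le\rho^2+17\eta$, and (7) gives $\Delta(o)^2\le\|x_o-y\|^2+12\eta$. As $29\eta\le\varepsilon/2$, the claim follows.

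*Concentration.* Fix a charge vector $(\xi_1,\dots,\xi_j)$ and condition on the past of stage $j$. Let $C$ be the class of $(\xi_1,\dots,\xi_{j-1})$, and suppose it is nonempty. Let $V$ count the far, unaligned members of $C$ whose $j$th charge is $\xi_j$. With $w=B^2$, Lemma 3 and independence give
$$\mathbb E\binom Vw\le\frac{(2p(\xi_j)|C|)^w}{w!}.$$
If $V\ge4p(\xi_j)|C|+w$, then $\binom Vw\ge(4p(\xi_j)|C|)^w/w!$. Therefore
$$V\le4p(\xi_j)|C|+B^2\tag{12}$$
except with probability $2^{-B^2}$.

Also, if more than an $e^{-b}$ fraction of a sampled class is stopping, step (b) finds a stopping object except with probability $e^{-B^2}$. There are $B^{O(1)}$ choices of a round and a charge vector, so all these exceptions have total probability at most $\delta/4$. Assume that none occurs.

*Counting candidates.* Suppose the round reaches step (d). Then at most an $e^{-b}$ fraction of each sampled class is stopping. Fix an admissible $\boldsymbol\xi$ of length $J_i$, and let $n_j$ be the size of the class of its first $j$ entries. Every prefix of $\boldsymbol\xi$ is admissible.

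We count irregular, stopping, aligned and remaining objects in turn. Since (5) fails after recentering, (12) gives
$$\begin{aligned}n_j&\le k'+e^{-b}n_{j-1}+(e^{-b}n_{j-1}+B)+\big(4p(\xi_j)n_{j-1}+B^2\big)\\&\le6p(\xi_j)n_{j-1}+k'+2B^2.\end{aligned}$$
Hence $n_{J_i}\le6^J\big(N_i\prod_jp(\xi_j)+k'+2B^2\big)$. By the triangle inequality,
$$\Big(\sum_{j\le J_i}(\gamma t-\bar\gamma\xi_j)_+^2\Big)^{1/2}\ge\gamma t\sqrt{J_i}-\bar\gamma R\ge\gamma\sqrt{2B_i}-\bar\gamma\sqrt{2\lambda}-O(1).$$
Writing $E_i=E(\gamma_i,B_i,\lambda)\le B$, we obtain $\prod_jp(\xi_j)\le e^{-E_i+O(\sqrt B)}$.

There are at most $(B+1)^J$ charge vectors, so step (d) makes at most $e^{O(\sqrt B)}(1+k+N_ie^{-E_i})$ verifications. Step (b) makes $B^{O(1)}e^b$, where $b\le\eta B$. Summing over the $O(B)$ rounds proves (11). The excluded events have total probability less than $\delta$. ∎

For $c<1$, no assumption on the gaps of the query is needed.

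**Corollary 1.** *Let $0<c<1$ and $I^*\ge s>\varepsilon/(1-c)$. Then (11) holds with $k=0$ and*
$$\gamma_i=\frac{(1-c)s-\varepsilon}{u_i-cs}\qquad(u_i\ge s).\tag{13}$$
*If also $I(o)\le cI^*$ for all $o\ne o^*$, then exact search (Algorithm 1 run with ratio $1$) satisfies (11) with these $\gamma_i$ and $k\le1$.*

*Proof.* If $o\in S_i$, $u_i\ge s$, $\tau\ge s$ and $I(o)\le c\tau$, then
$$\tau-I(o)-\gamma_i(\|o\|-I(o))\ge(1-c+c\gamma_i)\tau-\gamma_iu_i\ge(1-c)s-\gamma_i(u_i-cs)=\varepsilon.$$
Take $\tau=\max\{I^*,\psi(I(o))\}$ for the first statement and $\tau=I^*$ for the second. ∎

With exact real arithmetic, both phases take time $\mathrm{poly}(N,d)\,e^{O(B)}$, which is polynomial for $B=O(\log N)$. The proof uses only $B^2$-wise independence of the codebooks across objects within each stage.

## 4. Optimality

### 4.1 Setup and Result

Fix $0<s,c<1$, and put
$$\gamma(\nu)=\frac{(1-c)s}{\nu-cs}\qquad(s\le\nu\le1).$$
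For each $N$, prescribe norms $\nu_1,\dots,\nu_N\in(0,1]$. Assume that their empirical distribution converges weakly to a law $\mu$ with $\mu(\{s\})=0$ and $\mu((s,1])>0$.

A size is *sufficient* for a task if, in every dimension, some scheme with an index of that size performs the task for all datasets with these norms and all queries with $I^*\ge s$.

**Theorem 2.** *In this setting, let $N^{\Omega(1)}\le T=o(N)$ and $L=\ln(N/T)$.*

*(a) Let $N^{-O(1)}\le\delta=o(1)$. For returning a $c$-MIP object with probability at least $1-\delta$ using at most $T$ verifications, the least sufficient size is*
$$(1+o(1))\,N\int_{(s,1]}F(\gamma(\nu),L,\lambda)\,d\mu(\nu)\quad\text{nats}.$$
*The same holds for exact MIPS restricted to queries whose second largest inner product is at most $cI^*$.*

*(b) For returning an object with $I(o)\ge cs$ with probability one, using at most $T$ verifications in expectation, the least sufficient size is*
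$$(1+o(1))\,NL\int_{(s,1]}\frac{2-\gamma(\nu)^2}{\gamma(\nu)^2}\,d\mu(\nu)\quad\text{nats}.$$

For $\gamma$ bounded away from zero, the functions $\gamma\mapsto F(\gamma,L,\lambda)/(L+\lambda)$ are uniformly bounded and equicontinuous. The integral in (a) is $\Theta(L+\lambda)$. We may therefore interchange sums over objects and integrals, and perturb $\gamma$ slightly, with arbitrarily small relative error. In particular, (a) is the formula in the Summary.

For example, take unit norms, $s=0.8$, $c=0.5$ and $T=\sqrt N$. The optimal number of bits per object is asymptotically $1.125\log_2N$ when $\delta=1/\log N$, about $4.75\log_2N$ when $\delta=1/N$, and $1.75\log_2N$ for task (b).

For unit norms we may take all $B_i=B$, so the index does not depend on $s$, $c$ or $\delta$. One index then attains, up to $O(\varepsilon)$ losses in the exponents, the optimum for every fixed $s,c$ and every $\delta$ allowed by Theorems 1 and 2(a).

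### 4.2 Two Lemmas on Gaussian Data

Fix $0<\gamma<1$. Let $X_1,\dots,X_{N_0}$ be independent standard Gaussian vectors in $\mathbb R^{d_0}$, and let $M$ be a finitely valued random variable that may depend on them. Let $Z$ be a standard Gaussian vector independent of all these, and put $Y_i=\gamma X_i+\bar\gamma Z$. We write $G$ for standard Gaussian measure, $Q$ for the upper tail of $N(0,1)$, and $\mathrm{MI}$ for mutual information.

We use two published facts.

- *Borell's inequality* [22], [23]. If $G(H)=Q(a)$ and $G(U)\le Q(w)$, then $P(X_i\in H,Y_i\in U)\le P(\zeta\ge a,\zeta'\ge w)$, where $\zeta,\zeta'$ are jointly normal, standard, and have correlation $\gamma$.
- *The Wishart limit* [26]. Let $\Gamma$ be a $3\times3$ Wishart matrix with $d'$ degrees of freedom and fixed nonsingular covariance $\Sigma$. As $d'\to\infty$, $(\Gamma-d'\Sigma)/\sqrt{d'}$ converges in total variation to a nondegenerate Gaussian law on symmetric matrices. The case of general $\Sigma$ follows from the identity case by a linear map.

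The first lemma treats candidate lists chosen without any verification.

**Lemma 4.** *Let $\Lambda(M,y)$ be a list of at most $T_0$ indices such that $\frac1{N_0}\sum_iP(i\notin\Lambda(M,Y_i))\le\delta_0$. As $N_0/T_0\to\infty$ and $\delta_0\to0$, uniformly in $d_0$,*
$$\frac1{N_0}\sum_i\mathrm{MI}(X_i;M)\ge(1-o(1))\,F_0,\qquad F_0=F\Big(\gamma,\ln\frac{N_0}{T_0},\ln\frac1{\delta_0}\Big).$$

*Proof.* Fix a small $\kappa>0$. For each value $\omega$ of $M$, let $U_{i,\omega}=\{y:i\in\Lambda(\omega,y)\}$. Since $\sum_iG(U_{i,\omega})\le T_0$, all but $\kappa N_0$ indices satisfy $G(U_{i,\omega})\le T_0/(\kappa N_0)$. For these indices define
$$H_{i,\omega}=\{x:P(\gamma x+\bar\gamma Z\notin U_{i,\omega})\le\delta_0/\kappa\},$$
and let $H_{i,\omega}$ be empty for the others. For uniform $i$, Markov's inequality gives
$$P(X_i\in H_{i,M})\ge1-2\kappa.\tag{14}$$

Define $w,v$ by $Q(w)=T_0/(\kappa N_0)$ and $Q(v)=2\delta_0/\kappa$. Suppose $G(H_{i,\omega})=Q(a)>0$. Borell's inequality gives
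$$P(\zeta'<w\mid\zeta\ge a)\le\delta_0/\kappa.$$
Given $\zeta\ge a$, the event $\zeta\le a_++1$ has probability at least $1/2$. Indeed, log-concavity of $Q$ gives $Q(a_++1)/Q(a)\le Q(1)/Q(0)<1/2$. It follows that
$$Q\Big(\frac{\gamma(a_++1)-w}{\bar\gamma}\Big)\le Q(v),\qquad\text{so}\qquad a_+\ge\frac{w+\bar\gamma v}{\gamma}-1.$$
Since $w\sim\sqrt{2\ln(N_0/T_0)}$ and $v\sim\sqrt{2\ln(1/\delta_0)}$, every $H_{i,\omega}$ has measure at most $e^{-(1-o(1))F_0}$.

Thus the event in (14) would have probability at most $e^{-(1-o(1))F_0}$ if $X_i$ were replaced by an independent copy. The data processing inequality for relative entropy bounds the average mutual information below by $(1-2\kappa)(1-o(1))F_0-\ln2$. Let $\kappa\to0$. ∎

An adaptive algorithm might learn from verifying wrong objects. We prevent this by making the query exactly orthogonal to their random parts. The second lemma shows that a bounded index cannot detect this change. Let $\Pi_i$ be the projection onto the orthogonal complement of $\{X_j:j\ne i\}$.

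**Lemma 5.** *Fix $N_0$ and a bound on the number of values of $M$. As $d_0\to\infty$,*
$$\big|\mathbb Ef(M,\Pi_iY_i)-\mathbb Ef(M,Y_i)\big|\to0,$$
*uniformly over $M$ and over measurable $f$ with values in $[0,1]$.*

*Proof.* For a value $\omega$ of $M$, put
$$g_1=\mathbb E[f(\omega,\Pi_iY_i)\mid X_1,\dots,X_{N_0}],\qquad g_0(X_i)=\mathbb E[f(\omega,Y_i)\mid X_i].$$
The difference in the lemma is at most the sum over $\omega$ of $\mathbb E|g_1-g_0(X_i)|$. It suffices to show that $\mathbb E(g_1-g_0(X_i))^2\to0$ uniformly.

Form $Y$ and $Y'$ from the same $X_i$ and two independent copies of $Z$. The function
$$(x,y,y')\mapsto\big(f(\omega,y)-g_0(x)\big)\big(f(\omega,y')-g_0(x)\big)$$
is bounded by $1$ in absolute value. Its mean is $0$ on $(X_i,Y,Y')$, and it is $\mathbb E(g_1-g_0(X_i))^2$ on $(X_i,\Pi_iY,\Pi_iY')$. We show that the total variation distance between these triples tends to zero.

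Both laws are orthogonally invariant, so their distance equals that of their Gram matrices. The projection $\Pi_i$ is independent of $(X_i,Y,Y')$. For the laws of the Gram matrices, we may therefore take it to project onto the first $d'=d_0-N_0+1$ coordinates.

The two matrices are then $\Gamma+\Gamma_1$ and $\Gamma+\Gamma_2$. Here $\Gamma$ is Wishart with $d'$ degrees of freedom, and its covariance is nonsingular because $\gamma<1$. The pair $(\Gamma_1,\Gamma_2)$ depends only on the last $N_0-1$ coordinates, so it is independent of $\Gamma$ and its law does not depend on $d_0$. By the Wishart limit, any fixed shift of $\Gamma$ changes its law by $o(1)$ in total variation. Dominated convergence completes the proof. ∎

### 4.3 Proof of Theorem 2

**Upper bound in (a).** Take a small $\varepsilon$ and the $\gamma_i$ of (13). Put
$$B=\lceil16(L+\lambda)/\gamma(1)^2\rceil,\qquad L'=L+2\varepsilon B.$$
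Set $B_i=F(\gamma_i,L',\lambda)$ if $u_i\ge s$, and $B_i=0$ otherwise. For small $\varepsilon$ we have $\gamma_i\ge\gamma(1)/2$ and $B_i\le B$. Also $\lambda\le B/\varepsilon$.

By Corollary 1, in both versions of (a) the bound (11) is at most $2e^{\varepsilon B}+Te^{-\varepsilon B}$. Since $B\to\infty$, $B=O(\ln N)$ and $T\ge N^{\Omega(1)}$, this is at most $T$ for small $\varepsilon$ and large $N$. We stop the algorithm after $T$ verifications. Letting $\varepsilon\to0$ in the size bound of Theorem 1 gives the claim.

**Upper bound in (b).** Put $B=\lceil16L/\gamma(1)^2\rceil$ and $L'=L+2\varepsilon B$. Set $B_i=(2-\gamma_i^2)L'/\gamma_i^2\le B$ if $u_i\ge s$, and $B_i=0$ otherwise.

For $\lambda=1,\dots,\lceil L'\rceil$, run Algorithm 1 with $\delta=e^{-\lambda}$, and cut the run off after
$$e^{\varepsilon B}\Big(1+\sum_{u_i\ge s}N_ie^{-E(\gamma_i,B_i,\lambda)}\Big)$$
verifications. Halt as soon as an object with $I(o)\ge cs$ is verified. If all runs fail, verify every object. The answer is always correct.

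Run $\lambda>1$ starts only if run $\lambda-1$ fails, which has probability at most $e^{1-\lambda}$. With $E_i=E(\gamma_i,B_i,\lambda)$, the Cauchy–Schwarz inequality gives
$$\gamma_i^2B_i\le\big(\sqrt{E_i}+\bar\gamma_i\sqrt\lambda\big)^2\le(2-\gamma_i^2)(E_i+\lambda),$$
so $E_i+\lambda\ge L'$. The expected number of verifications is thus $O\big(e^{\varepsilon B}(1+BNe^{-L'})\big)$, which is at most $T$ for small $\varepsilon$ and large $N$. Again let $\varepsilon\to0$.

**Hard instances.** Fix a small $\kappa>0$. Divide $(s+\kappa,1]$ into finitely many intervals of length at most $\kappa$. Choose $\kappa$ and the intervals so that no endpoint other than $1$ is an atom of $\mu$. Each interval $(\nu_-,\nu_+]$ of positive mass defines a *group* of $N_0=\Theta(N)$ objects.

For each group, choose $\beta,\gamma\in(0,1)$ with
$$\nu_+\beta<cs,\qquad\nu_-\big(\beta+(1-\beta)\gamma\big)>s.$$
We can take $\gamma$ arbitrarily close to $(s/\nu_--cs/\nu_+)/(1-cs/\nu_+)$. This number is less than $1$ and is within $O(\kappa)$ of $\gamma(\nu)$ throughout the interval.

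Give each group its own orthogonal copy of $\mathbb R\oplus\mathbb R^{d_0}$, and place all objects outside the groups on one further axis. With independent Gaussian vectors $X_j$, put
$$o_j=\nu_j\Big(\sqrt\beta,\ \sqrt{1-\beta}\,\frac{X_j}{\|X_j\|}\Big).$$
A query for the group picks a uniform member $i$ and is
$$q=\Big(\sqrt\beta,\ \sqrt{1-\beta}\,\frac{\Pi_iY_i}{\|\Pi_iY_i\|}\Big),\tag{15}$$
where $\Pi_i$ is defined within the group.

Every object other than $o_i$ has a *default* inner product with $q$, namely $\nu_j\beta<cs$ inside the group and $0$ outside. As $d_0\to\infty$, $I(o_i)$ converges in probability to $\nu_i(\beta+(1-\beta)\gamma)>s$. When $I(o_i)\ge s$, the query is allowed in every task of the theorem, and $o_i$ is the only correct answer.

**Lower bound in (a).** Fix $N$ and a sufficient size. Choose $d_0$ so large that, in every group, both $P(I(o_i)<s)$ and the difference in Lemma 5 are at most $\delta$. This choice does not depend on the scheme, because Lemma 5 is uniform.

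Take a scheme for the resulting dimension. The number of groups is constant, so by Markov's inequality we can fix all its randomness such that it fails with probability $O(\delta)$ in each group. Let $M$ be its index.

For a group, define $\Lambda(M,y)$ by simulating the query algorithm on (15), with $y$ in place of $\Pi_iY_i$, and answering every verification with the default value. The list consists of the group members that are verified or returned, so it has at most $T+1$ entries.

For $y=\Pi_iY_i$, the real execution agrees with the simulation until $o_i$ is verified or returned. Success therefore implies $i\in\Lambda(M,\Pi_iY_i)$. By Lemma 5, $P(i\notin\Lambda(M,Y_i))=O(\delta)$. Lemma 4 now gives
$$\sum_{j\text{ in the group}}\mathrm{MI}(X_j;M)\ge(1-o(1))\,N_0\,F(\gamma,L,\lambda).\tag{16}$$
The $X_j$ of all groups are independent, so the sum of all $\mathrm{MI}(X_j;M)$ is at most the entropy of $M$, and hence at most the index size. Sum (16) over the groups and let $\kappa\to0$.

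**Lower bound in (b).** For a group with parameter $\gamma$, put
$$\lambda_0=\frac{1-\gamma^2}{2-\gamma^2}\,L.$$
By Markov's inequality, cutting the algorithm off after $Te^{\lambda_0}$ verifications causes error at most $e^{-\lambda_0}$. Apply the preceding argument with each group's own cutoff and error rate. In (16), $F(\gamma,L,\lambda)$ is replaced by
$$F(\gamma,L-\lambda_0,\lambda_0)=\frac{2-\gamma^2}{\gamma^2}\,L.$$
Summing over the groups and letting $\kappa\to0$ finishes the proof. ∎

## 5. Conclusion

ReCap strengthens the probability guarantee of AdaLSH with a bound on the number of verifications. For fixed $s$ and $c$, and in the ranges of $T$ and $\delta$ in Theorem 2, no scheme based on verifications has an index with a smaller leading term.

The result is asymptotic, and the constants are too large for direct implementation. The lower bound uses very high dimension and does not cover algorithms that read whole data vectors, such as [10], [11]. It remains to determine the trade-off in low dimension, and to decide whether the whole trade-off can be attained with sublinear query time.

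## References

[1] K. Lu and M. Kudo, "AdaLSH: Adaptive LSH for solving c-approximate maximum inner product search problem," IEICE Trans. Inf. & Syst., 2021. DOI: 10.1587/transinf.2020EDP7132.

[2] A. Shrivastava and P. Li, "Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS)," Proc. NIPS, 2014.

[3] B. Neyshabur and N. Srebro, "On symmetric and asymmetric LSHs for inner product search," Proc. ICML, 2015.

[4] Q. Huang, G. Ma, J. Feng, Q. Fang, and A.K.H. Tung, "Accurate and fast asymmetric locality-sensitive hashing scheme for maximum inner product search," Proc. KDD, 2018.

[5] X. Yan, J. Li, X. Dai, H. Chen, and J. Cheng, "Norm-ranging LSH for maximum inner product search," Proc. NeurIPS, 2018.

[6] X. Zhao, B. Zheng, X. Yi, X. Luan, C. Xie, X. Zhou, and C.S. Jensen, "FARGO: Fast maximum inner product search via global multi-probing," Proc. VLDB Endowment, vol.16, 2023.

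[7] W.-K. Loh and S. Lee, "Per-query recall guarantees for approximate nearest neighbor search in dynamic vector databases," arXiv:2611.07579, 2026.

[8] A. Andoni and I. Razenshteyn, "Optimal data-dependent hashing for approximate near neighbors," Proc. STOC, 2015.

[9] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," Proc. SODA, 2017.

[10] S. McCauley, "Improved space-efficient approximate nearest neighbor search using function inversion," arXiv:2407.02468, 2024.

[11] I. Dinur, A. Golovnev, C. Yan, and Y. Zhu, "Function inversion reporting," arXiv:2611.13294, 2026.

[12] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," SIAM J. Comput., vol.30, 2000.

[13] M. Charikar, "Similarity estimation techniques from rounding algorithms," Proc. STOC, 2002.

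[14] P. Indyk and T. Wagner, "Approximate nearest neighbors in limited space," Proc. COLT, 2018. arXiv:1807.00112.

[15] M.B. Westover and J.A. O'Sullivan, "Achievable rates for pattern recognition," IEEE Trans. Inf. Theory, vol.54, 2008.

[16] E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," IEEE Trans. Inf. Theory, vol.55, 2009.

[17] M.T. Vu, T.J. Oechtering, and M. Skoglund, "Hierarchical identification with pre-processing," IEEE Trans. Inf. Theory, vol.66, 2020.

[18] A. Ingber, T. Courtade, and T. Weissman, "Compression for quadratic similarity queries," arXiv:1307.6609, 2013.

[19] A. Becker, L. Ducas, N. Gama, and T. Laarhoven, "New directions in nearest neighbor searching with applications to lattice sieving," Proc. SODA, 2016.

[20] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," Combinatorica, vol.19, 1999.

[21] Ú. Hébert-Johnson, M.P. Kim, O. Reingold, and G.N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," Proc. ICML, 2018.

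[22] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," Z. Wahrsch. Verw. Gebiete, vol.70, 1985.

[23] E. Mossel and J. Neeman, "Robust optimality of Gaussian noise stability," J. Eur. Math. Soc., vol.17, 2015.

[24] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," Proc. STOC, 2011.

[25] E. Arıkan, "An inequality on guessing and its application to sequential decoding," IEEE Trans. Inf. Theory, vol.42, 1996.

[26] S. Bubeck, J. Ding, R. Eldan, and M.Z. Rácz, "Testing for high-dimensional geometry in random graphs," Random Structures & Algorithms, vol.49, 2016.
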